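# A Short Proof of a Corrected Lower Bound for Identifying the Best Markovian Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the lower bound of Moulos (2019a, Theorem 4) on the number of samples needed to find, with fixed confidence, which of $K$ Markov chains has the largest stationary mean. That theorem cannot be proved as printed, because it is false, already for two arms on five states (Proposition 6). It becomes true for error levels $\delta<1/2$ once the return time in its additive term is counted from the moment the strategy stops. Theorem 3 gives this corrected bound with a short proof, based on the fact that a closed path enters each state as often as it leaves it. We recover the printed inequality for i.i.d. arms, an inequality of the same form on every finite state space (Corollary 4), and the asymptotic bound of Moulos at full strength, with its return time hypothesis removed (Corollary 5). On infinite state spaces no additive constant works in general (Proposition 7).

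**Keywords:** Markovian bandits, best arm identification, sample complexity, occupation measures

## 1. Introduction

Suppose that we face $K$ independent Markov chains, called arms. In each round we advance one of them by a step and look at its state, and the others do not move. We would like to learn which arm has the largest stationary mean.

Lower bounds for such problems were first studied for regret. Lai and Robbins (1985) obtained them for i.i.d. arms by a change of measure. Anantharam et al. (1987) treated finite Markov chains by adding a renewal argument, in which a chain is followed up to its next return to a given state.

For identification with error probability at most $\delta$, Garivier and Kaufmann (2016), building on Kaufmann et al. (2016), showed that i.i.d. arms require at least $T^*(\boldsymbol\mu)D_2(\delta\,\|\,1-\delta)$ samples on average. (The notation is defined below.) Moulos (2019a, Theorem 4) combined their method with the renewal argument and stated, for positive recurrent chains on a countable state space, that

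$$T^*(\boldsymbol\mu)\,D_2(\delta\,\|\,1-\delta)-\sum_{a=1}^K R_a\le \mathbb E[\tau_\delta],\qquad R_a:=\mathbb E\big[\inf\{n>0:X_{a,n}=X_{a,0}\}\big],\tag{1}$$

whenever the $R_a$ are finite. Moulos (2019b) also uses this renewal argument, on finite state spaces. More recently, Sethi et al. (2026) proved a non-asymptotic bound for testing a single finite ergodic chain, and suggested their method as a route to bandits. They use the Markovian Wald identity of Moustakides (1999) and a spectral estimate for the Poisson equation.

In this work we show that (1) is false, and that for $\delta<1/2$ it is repaired by replacing $R_a$ with

$$\widetilde R_a:=\mathbb E\big[\inf\{n>0:X_{a,N_a+n}=X_{a,0}\}\big],\tag{2}$$

where $N_a$ is the number of transitions of arm $a$ that the strategy observes. For the proof, we let every arm run on until it is back at its initial state, and apply the i.i.d. argument to this longer experiment. Its relative entropy is given by exactly the i.i.d. formula. We therefore need no decomposition into i.i.d. blocks, no Wald identity, no Poisson equation and no mixing estimate.

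The ingredients are known. Running on to the next return is taken from the renewal arguments above. Lemma 2 is a classical occupation identity (Pitman, 1977; Aldous and Fill, 2002, Proposition 2.3), whose few lines of proof we include. The balance of entries and exits also appears in the lower bounds of Karthik and Sundaresan (2019) and Al Marjani et al. (2021). The simplification comes from changing measure after the paths have been closed, when that balance is exact.

## 2. Preliminaries

We keep the setting of Moulos (2019a). The state space $S\subset\mathbb R$ is countable, and $\{P_\mu:\mu\in\mathcal M\}$ is a family of transition probability functions on $S$, indexed by an interval $\mathcal M$, such that:

1. Each $P_\mu$ is irreducible and positive recurrent, and its unique stationary distribution $\pi_\mu$ has mean $\mu$.
2. The set of pairs $(x,y)$ with $P_\mu(x,y)>0$ does not depend on $\mu$.

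The stationary relative entropy is

$$D(\mu\,\|\,\lambda):=\sum_{x,y}\pi_\mu(x)P_\mu(x,y)\log\frac{P_\mu(x,y)}{P_\lambda(x,y)}\in[0,\infty],$$

where the sum runs over those pairs. The binary relative entropy is $D_2(u\,\|\,v):=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$. On the region $u\le v$ it decreases in $u$ and increases in $v$.

We use the data processing inequality (Cover and Thomas, 2006) in the following form. If $\nu,\xi$ are probability distributions on a countable set and $\mathcal E$ is a subset, then

$$D_2\big(\nu(\mathcal E)\,\|\,\xi(\mathcal E)\big)\le D(\nu\,\|\,\xi):=\sum_z\nu(z)\log\frac{\nu(z)}{\xi(z)}.$$

## 3. Markovian Bandit Model

Let $\mathcal T\subset\mathcal M^K$ be a set of vectors $\boldsymbol\mu$, each having a unique largest coordinate, whose index we call $a^*(\boldsymbol\mu)$. A model $(\boldsymbol q,\boldsymbol\mu)$ consists of $K$ arbitrary initial distributions and a vector in $\mathcal T$. Under $\mathbb P_{(\boldsymbol q,\boldsymbol\mu)}$ the arms $(X_{a,n})_{n\ge0}$ are independent Markov chains, with initial distributions $q_a$ and transitions $P_{\mu_a}$. We abbreviate $\mathbb E_{(\boldsymbol q,\boldsymbol\mu)}$ to $\mathbb E$.

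Successive pulls of arm $a$ reveal $X_{a,0},X_{a,1},\dots$. Based on what it has seen, a strategy chooses the next arm to pull, stops after $\tau_\delta$ pulls, and names an arm $\hat a$.

**Definition 1 ($\delta$-PC)** *A strategy is $\delta$-PC if under every model $(\boldsymbol q,\boldsymbol\mu)$ its stopping time has finite mean and $\mathbb P_{(\boldsymbol q,\boldsymbol\mu)}(\hat a\ne a^*(\boldsymbol\mu))\le\delta$.*

Let $N_a$ be the number of transitions of arm $a$ seen by the strategy, with $N_a=0$ if the arm is pulled at most once. Then $\sum_aN_a\le\tau_\delta$.

Let $\mathcal G_{a,n}$ be generated by $X_{a,0},\dots,X_{a,n}$ and the whole trajectories of the other arms. By independence, arm $a$ is a Markov chain with respect to $(\mathcal G_{a,n})_{n\ge 0}$. Moreover $N_a$ is a stopping time for this filtration, because $\mathcal G_{a,n}$ determines whether the strategy ever asks for $X_{a,n+1}$.

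## 4. Lower Bound on the Sample Complexity

We need one fact about Markov chains: along a closed path, the expected transition counts are exactly in stationary proportion. The proof is in Appendix A.1.

**Lemma 2** *Let $(X_n)$ be a Markov chain with respect to a filtration $(\mathcal G_n)$, with irreducible and positive recurrent transitions $P$ and stationary distribution $\pi$. Let $M\ge1$ be a stopping time with finite mean such that $X_M=X_0$, and let $M(x,y)$ be the number of $n<M$ with $(X_n,X_{n+1})=(x,y)$. Then*

$$\mathbb E[M(x,y)]=\mathbb E[M]\,\pi(x)P(x,y)\qquad\text{for all }x,y\in S.$$

Write $\mathrm{Alt}(\boldsymbol\mu):=\{\boldsymbol\lambda\in\mathcal T:a^*(\boldsymbol\lambda)\ne a^*(\boldsymbol\mu)\}$ and

$$T^*(\boldsymbol\mu)^{-1}:=\sup_{w}\ \inf_{\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\mu)}\ \sum_{a=1}^Kw_aD(\mu_a\,\|\,\lambda_a),$$

where $w$ ranges over the probability vectors on $\{1,\dots,K\}$.

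**Theorem 3** *Let $\delta\in(0,1/2)$. For every $\delta$-PC strategy and every model $(\boldsymbol q,\boldsymbol\mu)$, with $\widetilde R_a$ as in (2),*

$$T^*(\boldsymbol\mu)\,D_2(\delta\,\|\,1-\delta)\le\mathbb E[\tau_\delta]+\sum_{a=1}^K\widetilde R_a.$$

**Proof** Close the path of arm $a$ at the $(\mathcal G_{a,n})$-stopping time

$$M_a:=\inf\{n>N_a:X_{a,n}=X_{a,0}\}.$$

Then $\mathbb E[M_a]=\mathbb E[N_a]+\widetilde R_a$, which we may assume to be finite.

Fix $\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\mu)$. Let $Y$ be the $K$-tuple of paths $(X_{a,0},\dots,X_{a,M_a})$, and let $\nu$ and $\xi$ be its laws under $(\boldsymbol q,\boldsymbol\mu)$ and $(\boldsymbol q,\boldsymbol\lambda)$. By recurrence, the paths are almost surely finite under both models.

The strategy reads nothing outside $Y$. So $Y$ determines $\hat a$, and each possible value of $Y$ occurs exactly when the arms begin with those paths. Its probability is thus a product of initial and transition probabilities. The initial ones cancel in the likelihood ratio, and Lemma 2 gives

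$$D(\nu\,\|\,\xi)=\sum_a\sum_{x,y}\mathbb E[M_a(x,y)]\log\frac{P_{\mu_a}(x,y)}{P_{\lambda_a}(x,y)}=\sum_a\mathbb E[M_a]\,D(\mu_a\,\|\,\lambda_a).$$

Sum and expectation may be exchanged because, by $u\log(v/u)\le v$, the negative terms have total size at most $\sum_a\mathbb E[M_a]$.

The event $\{\hat a\ne a^*(\boldsymbol\mu)\}$ has probability at most $\delta$ under $\nu$ and at least $1-\delta$ under $\xi$. By data processing,

$$D_2(\delta\,\|\,1-\delta)\le\sum_a\mathbb E[M_a]\,D(\mu_a\,\|\,\lambda_a).$$

This holds for every $\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\mu)$. As in Garivier and Kaufmann (2016), we take $w_a$ proportional to $\mathbb E[M_a]$ in the definition of $T^*(\boldsymbol\mu)$, and obtain

$$T^*(\boldsymbol\mu)\,D_2(\delta\,\|\,1-\delta)\le\sum_a\mathbb E[M_a]\le\mathbb E[\tau_\delta]+\sum_a\widetilde R_a.\tag{3}$$

∎

The term $\widetilde R_a$ depends on where the strategy leaves arm $a$. The next two corollaries, under the hypotheses of Theorem 3, remove this dependence. Let $h_a(y,x)$ be the mean of the first positive time at which the chain $P_{\mu_a}$, started at $y$, visits $x$. In this notation $R_a=\sum_xq_a(x)h_a(x,x)$.

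**Corollary 4** *Let $H_a:=\sum_xq_a(x)\sup_yh_a(y,x)$. Then*

$$T^*(\boldsymbol\mu)\,D_2(\delta\,\|\,1-\delta)\le\mathbb E[\tau_\delta]+\sum_{a=1}^KH_a.$$

*If $S$ is finite then $H_a<\infty$. If the arms are i.i.d. then $H_a=R_a$, and (1) holds.*

**Proof** The strong Markov property at $N_a$ gives $\widetilde R_a=\mathbb E[h_a(X_{a,N_a},X_{a,0})]\le H_a$. A finite irreducible chain has finite mean hitting times, and for an i.i.d. arm $h_a(y,x)$ does not depend on $y$. ∎

For a general state space, let $g_{a,\ell}(x)$ be the probability that the stationary chain $P_{\mu_a}$ avoids $x$ at times $1,\dots,\ell$, and put $\gamma_\ell:=\mathbb E[\max_ag_{a,\ell}(X_{a,0})]$. This number depends on neither the strategy nor $\delta$. By recurrence and dominated convergence, $\gamma_\ell\to0$ as $\ell\to\infty$.

**Corollary 5** *For every integer $\ell\ge1$,*

$$(1-\gamma_\ell)\,T^*(\boldsymbol\mu)\,D_2(\delta\,\|\,1-\delta)-K\ell\le\mathbb E[\tau_\delta].$$

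*Consequently, for every model and every family of $\delta$-PC strategies,*

$$T^*(\boldsymbol\mu)\le\liminf_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}.$$

**Proof** We truncate, as in the usual proof of the elementary renewal theorem. Both sides of the first inequality are averages over the initial states, and Definition 1 covers all initial distributions. So we may assume that each $X_{a,0}=x_a$ is deterministic.

The path up to $M_a$ consists of the excursions from $x_a$ that begin at times $n\le N_a$. As $\{N_a\ge n\}\in\mathcal G_{a,n}$, the Markov property gives $\mathbb E[M_a]\le(\mathbb E[N_a]+1)\,h_a(x_a,x_a)<\infty$. Hence Lemma 2 and (3) apply.

Among the times $N_a\le n<M_a$, all but at most $\ell$ are followed by $\ell$ steps that avoid $x_a$. By Lemma 2 and the Markov property, the expected number of times $n<M_a$ that are followed by such steps is $\mathbb E[M_a]\,g_{a,\ell}(x_a)$. Therefore

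$$\mathbb E[M_a]-\mathbb E[N_a]\le\ell+\gamma_\ell\,\mathbb E[M_a].$$

Summing over $a$ and using the first inequality in (3) proves the first claim. Since $D_2(\delta\,\|\,1-\delta)=\log(1/\delta)+o(1)$, the second follows by letting $\delta\to0$ and then $\ell\to\infty$. ∎

The asymptotic statement is Corollary 5 of Moulos (2019a), without the hypothesis $R_a<\infty$.

It remains to explain why (1) had to be changed. It was stated for all $\delta\in(0,1)$. It is trivial at $\delta=1/2$ and fails near $\delta=1$, since a $\frac14$-PC strategy remains $\delta$-PC there while $D_2(\delta\,\|\,1-\delta)\to\infty$.

The more serious problem is the constant $R_a$. The proof of Lemma 3 in Moulos (2019a) gives the excursion that straddles the stopping time the mean length of a typical excursion. But long excursions are more likely to straddle it, which is the inspection paradox. The conclusion fails along with the proof. In the next two statements $K=2$, and $\mathcal T$ consists of all pairs of distinct means. The proofs are in Appendices A.2 to A.4.

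**Proposition 6** *For every $\delta\in(0,1/2)$ there is a $C<\infty$ with the following property. For every $L$ there are a family on five states, a model and a $\delta$-PC strategy such that*

$$\mathbb E[\tau_\delta]\le C\qquad\text{and}\qquad T^*(\boldsymbol\mu)\,D_2(\delta\,\|\,1-\delta)-R_1-R_2\ge L.$$

On an infinite state space, (1) cannot in general be saved by any finite constant depending on the model in place of $\sum_aR_a$.

**Proposition 7** *There are a family on a countable state space, a model with $R_1,R_2<\infty$, and $\delta$-PC strategies such that*

$$T^*(\boldsymbol\mu)\,D_2(\delta\,\|\,1-\delta)-\mathbb E[\tau_\delta]\to\infty\qquad\text{as }\delta\to0.$$

## 5. Conclusion

Once the path of each arm is closed, the lower bound for Markovian arms has the same proof as for i.i.d. arms. The cost is the time needed to close the paths, which can far exceed the mean return times in (1). The asymptotic bound is unaffected, and holds for all irreducible positive recurrent arms. We leave open the exact order of the second term when the return times have heavy tails.

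## Appendix A. Lower Bound on the Sample Complexity

### A.1. Proof of Lemma 2

Let $v(x):=\sum_{n\ge0}\mathbb P(M>n,\,X_n=x)$. Since $\{M>n\}\in\mathcal G_n$, the Markov property gives $\mathbb E[M(x,y)]=v(x)P(x,y)$. A closed path enters $y$ as often as it leaves $y$, so $\sum_xM(x,y)=\sum_zM(y,z)$. Taking expectations, $vP=v$. The total mass of $v$ is $\mathbb E[M]$, so uniqueness of the stationary distribution gives $v=\mathbb E[M]\,\pi$. ∎

This completes the proof of the lower bounds. The rest of the appendix concerns only the counterexamples.

### A.2. Markov Chains Driven by a Clock

We use four standard facts (Durrett, 2010; Hoeffding, 1963).

- *Kac's formula.* In an irreducible positive recurrent chain, the mean return time to $x$ is $1/\pi(x)$.
- *Hoeffding's inequality.* A sum of $n$ independent variables in $[-1,1]$ exceeds its mean by $u>0$ or more with probability at most $e^{-u^2/(2n)}$.
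- *Wald's identity.* A sum of integrable i.i.d. terms, stopped at a stopping time $\sigma$ of finite mean, has expectation $\mathbb E[\sigma]$ times the mean of one term.
- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches $u$ with probability at most $1/u$.

**The family.** A *clock* is an irreducible positive recurrent chain on a bounded countable set of positive numbers, with transitions $Q$ and stationary distribution $\rho$. Some of its states, of total stationary mass $p>0$, are *active*. An arm with parameter $\theta\in(-1,1)$ shows the state of its clock, multiplied by a fresh random sign of mean $\theta$ if that state is active. Formally, $S$ consists of the clock states and the negatives of the active ones, and

$$P^\theta(x,y)=Q(|x|,|y|)\,s_\theta(y),\qquad s_\theta(y)=\begin{cases}(1+\theta\operatorname{sgn}y)/2,&|y|\text{ active},\\1,&\text{otherwise}.\end{cases}$$

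These chains are irreducible, have the same possible transitions, and have stationary distributions $\rho(|y|)s_\theta(y)$. The stationary mean $\mu_\theta$ is a strictly increasing affine function of $\theta$. So the assumptions of Section 2 hold, and

$$D(\mu_\theta\,\|\,\mu_{\theta'})=p\,D_2\Big(\tfrac{1+\theta}2\,\Big\|\,\tfrac{1+\theta'}2\Big).$$

**The model.** The two arms have parameters $(\alpha,-\alpha)$ with $\alpha\in(0,1)$. Put $d:=D_2(\frac{1+\alpha}2\,\|\,\frac12)$. Against the alternative with parameters $(-\beta,\beta)$, both relative entropies tend to $pd$ as $\beta\downarrow0$. Hence

$$T^*(\boldsymbol\mu)\ge\frac1{pd}.\tag{4}$$

In both examples the clock state $1$ is active, and the two arms start at $+1$ and $-1$ respectively.

**The strategy.** Let $B_{a,k}$ be the sign shown by arm $a$ at its $k$-th active time after time $0$. Under any model, with parameters $(\theta_1,\theta_2)$, these signs are independent of each other and of the clocks, and $B_{a,k}$ has mean $\theta_a$. In round $k$, pull each arm until it shows $B_{a,k}$. With $\Delta_n:=\frac12\sum_{k\le n}(B_{1,k}-B_{2,k})$, stop after round

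$$\sigma:=\inf\Big\{n\ge1:|\Delta_n|\ge\sqrt{2n\log\big(2n(n+1)/\delta\big)}\Big\}.$$

Name arm 1 if $\Delta_\sigma>0$, and arm 2 otherwise.

By Hoeffding's inequality the error probability is at most $\sum_n\delta/(2n(n+1))=\delta/2$. The threshold is $o(n)$ and $\Delta_n$ has nonzero drift, so the same inequality shows that $\sigma$ has an exponential tail. For each clock used below, the mean wait for the next active state is bounded over all starting states. The strategy is therefore $\delta$-PC.

Let $c(n)$ be the mean number of pulls needed to collect $n$ signs from an arm whose clock starts at $1$, counting the pull that reveals $X_{a,0}$. Since $\sigma$ depends only on the signs, in our model

$$\mathbb E[\tau_\delta]=2\,\mathbb E[c(\sigma)].\tag{5}$$

### A.3. Proof of Proposition 6

Fix $\alpha$ so small that $9d\le D_2(\delta\,\|\,1-\delta)$. For $\varepsilon\in(0,1)$, take the clock on $\{1,2,3\}$ with active states $1$ and $3$ and

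$$Q=\begin{pmatrix}1-\varepsilon&\varepsilon&0\\0&1-\varepsilon&\varepsilon\\\varepsilon&1-\varepsilon&0\end{pmatrix},\qquad\rho=\frac{(\varepsilon,1,\varepsilon)}{1+2\varepsilon},\qquad p=\frac{2\varepsilon}{1+2\varepsilon}.$$

Thus $S=\{\pm1,2,\pm3\}$. The initial state of each arm has stationary mass $p(1+\alpha)/4$, so $R_a\le4/p$ by Kac's formula. Together with (4), this gives

$$T^*(\boldsymbol\mu)\,D_2(\delta\,\|\,1-\delta)-R_1-R_2\ge\frac9p-\frac8p\ge\frac1{2\varepsilon}.$$

On the other hand, the $k$-th sign costs one pull, plus the length of the stay in state $2$ that immediately precedes it, if there is one. There can be such a stay only if the clock leaves state $1$ within its first $k$ steps, which has probability at most $k\varepsilon$. Once begun, the stay has mean length $1/\varepsilon$. Hence

$$c(n)\le1+\sum_{k=1}^n(1+k)=\frac{(n+1)(n+2)}2.$$

By (5), $\mathbb E[\tau_\delta]\le C:=\mathbb E[(\sigma+1)(\sigma+2)]<\infty$. The law of $\sigma$ depends only on $\alpha$ and $\delta$, so $C$ does not depend on $\varepsilon$. Taking $\varepsilon$ small finishes the proof. ∎

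### A.4. Proof of Proposition 7

Let $J$ be a positive integer variable with $\mathbb P(J\ge j)=j^{-3/2}$, and let $m:=\mathbb E[J]<\infty$. The clock has states $z_k=2^{-k}$ for $k\ge0$, and $z_k$ is active when $k$ is even. From $z_k$ with $k\ge1$ it moves to $z_{k-1}$. From $z_0$ it jumps to $z_{2J-2}$, using a fresh copy of $J$. An excursion from $z_0$ takes $2J-1$ steps and yields $J$ signs, so $1/p=2-1/m$ by Lemma 2. The arms start at fixed states, so $R_1,R_2<\infty$.

The first sign of an excursion costs one pull, and each later sign costs two. Thus $c(n)=1+2n-\mathbb E[U_n]$, where $U_n:=\min\{i:J_1+\dots+J_i\ge n\}$. We have $\sum_{i\le U_n}\min(J_i,n)\ge n$, and

$$\mathbb E[\min(J,n)]=m-\sum_{j>n}j^{-3/2}\le m-n^{-1/2}.$$

Wald's identity gives $\mathbb E[U_n]\ge n/(m-n^{-1/2})\ge n/m+\sqrt n/m^2$. Therefore

$$c(n)\le1+\frac np-\frac{\sqrt n}{m^2}.\tag{6}$$

Fix any $\alpha\in(0,1)$. We add to the strategy a likelihood ratio rule in the manner of Wald (1945): stop and name arm 1 as soon as

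$$W_n:=\prod_{k\le n}(1+\alpha B_{1,k})(1-\alpha B_{2,k})\ge\frac2\delta.$$

If arm 2 is best, each factor has mean $(1+\alpha\theta_1)(1-\alpha\theta_2)\le1-\alpha^2\theta_2^2\le1$. By Ville's inequality the new rule adds at most $\delta/2$ to the error probability, so the strategy remains $\delta$-PC. Its number of rounds $\sigma'\le\sigma$ still depends only on the signs, so (5) holds with $\sigma'$.

Under the parameters $(\alpha,-\alpha)$, the increments of $\log W_n$ have mean $2d$ and are at most $\log4$. Hence $W_{\sigma'}\le8/\delta$, and Wald's identity gives $2d\,\mathbb E[\sigma']\le\log(8/\delta)$. Also $W_n\le4^n$ and $|\Delta_n|\le n$, so neither rule can stop the strategy while $n<\frac12\log(1/\delta)$. Inserting these two bounds in (5) and (6),

$$\mathbb E[\tau_\delta]\le2+\frac{\log(8/\delta)}{pd}-\frac{\sqrt{2\log(1/\delta)}}{m^2}.$$

By (4) and $D_2(\delta\,\|\,1-\delta)=\log(1/\delta)+o(1)$, we conclude that

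$$T^*(\boldsymbol\mu)\,D_2(\delta\,\|\,1-\delta)-\mathbb E[\tau_\delta]\ge\frac{\sqrt{2\log(1/\delta)}}{m^2}-O(1)\longrightarrow\infty.$$

∎
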